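# A convexity proof of Ricceri's uniqueness theorem for functionals with Lipschitzian derivative

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $X$ is a real Hilbert space, $J:X\to\mathbf R$ is of class $C^1$, and $S(x_0,r)$ denotes the sphere with centre $x_0$ and radius $r>0$.

Motivated by the work of Schechter and Tintarev on spherical maxima [7], Ricceri proved two uniqueness properties in [4]. Suppose that $J'$ is Lipschitzian and $J'(x_0)\ne0$. Then, for $r$ in explicit intervals, the level set $J^{-1}(r)$ has exactly one point nearest to $x_0$, and $J$ has exactly one maximum on $S(x_0,r)$. The 2005 preprint also assumes that $J$ is sequentially weakly upper semicontinuous, a hypothesis that the journal version drops.

The proof in the preprint applies a minimax theorem to two Lagrangians. It also needs the contraction principle, a comparison of the minima for different multipliers, and an analysis of the resulting saddle points. The saddle-point method was carried further in [1] and [5].

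This note proves the whole theorem, without the semicontinuity hypothesis, by minimizing one convex functional for each of the two properties. The proof uses no minimax theorem, fixed point theorem or multiplier. Its only non-elementary ingredient is the weak compactness of bounded closed convex sets.

The closest earlier argument is Ricceri's proof of Theorem 1 of [6]. There a functional is made convex on a ball by adding a multiple of the squared norm, and uniqueness follows because a convex subset of a sphere has at most one point. This gives the property of spheres for $r\le\|J'(x_0)\|/(2L)$, where $L$ is the Lipschitz constant of $J'$. Our treatment of spheres is that argument, run on the full interval of [4].

Level sets are not considered in [6]. For them we minimize the larger of two convex functionals. Up to a constant factor, this is the supremum of the Lagrangian in [4]. The point made here is that its convexity alone forces its minima onto the level set. For quadratic problems in finite dimension, the convex reformulation on a ball goes back to Flippo and Jansen [2], and the use of a maximum of two convex functions to Jiang and Li [3].

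Section 2 contains the theorem and its proof. Section 3 illustrates the argument on a Dirichlet problem whose nonlinearity has subcritical or critical growth and satisfies a one-sided Lipschitz condition.

## 2. The main result

An infimum over the empty set, and in particular a distance from it, is understood to be $+\infty$.

**THEOREM 1.** - *Suppose that $J'$ is Lipschitzian with constant $L>0$ and that $J'(x_0)\neq0$. Write $M$ for the (possibly empty) set of global minima of $x\mapsto\frac12\|x-x_0\|^2-\frac1LJ(x)$, and put*
$$\alpha_0=\inf_M J,\qquad \beta_0=\operatorname{dist}(x_0,M).$$
*Then $\alpha_0>J(x_0)$ and $\beta_0>0$. Moreover:*

*(i) if $J(x_0)<r<\alpha_0$, exactly one point $y_r\in J^{-1}(r)$ satisfies $\|y_r-x_0\|=\operatorname{dist}(x_0,J^{-1}(r))$;*

*(ii) if $0<r<\beta_0$, the supremum of $J$ over $S(x_0,r)$ is attained at exactly one point.*

We use two standard facts. The first is that a local minimum $y$ of a convex functional $G$ is global. Indeed, for any $x$ and small $t>0$, we have $G(y)\le G(y+t(x-y))\le(1-t)G(y)+tG(x)$. The second is the following.

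**PROPOSITION 1.** - *Let $C\subseteq X$ be nonempty, closed and convex, and let $G:C\to\mathbf R$ be continuous and convex, with bounded sublevel sets. Then the set $K$ of global minima of $G$ is nonempty. If all points of $K$ are at the same distance from $x_0$, then $K$ is a singleton.*

PROOF. The sets $\{x\in C:G(x)\le G(z)\}$, $z\in C$, are nonempty, bounded, closed and convex, hence weakly compact. They are totally ordered by inclusion, so their intersection $K$ is nonempty and convex. If the distance from $x_0$ is constant on $K$, then for $y,z\in K$ the parallelogram law gives
$$\|y-z\|^2=2\|y-x_0\|^2+2\|z-x_0\|^2-4\left\|\tfrac{y+z}2-x_0\right\|^2=0.\qquad\triangle$$

*Proof of Theorem 1.* Put
$$Q(x)=\frac L2\|x-x_0\|^2,\qquad F=Q-J,$$
so that $M$ is the set of global minima of $F$. The functional $F$ is convex, because
$$\langle F'(x)-F'(y),x-y\rangle=L\|x-y\|^2-\langle J'(x)-J'(y),x-y\rangle\ge0 .$$
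Hence every local minimum of $F$ belongs to $M$.

The set $M$ is closed, and $x_0\notin M$ since $F'(x_0)=-J'(x_0)\ne0$. Thus $\beta_0>0$. For $z\in M$, the inequality $F(z)\le F(x_0)$ reads $J(z)\ge J(x_0)+Q(z)$. Therefore $\alpha_0\ge J(x_0)+\frac L2\beta_0^2>J(x_0)$.

To prove (i), let $J(x_0)<r<\alpha_0$ and consider
$$G=\max\{Q,\;F+r\}=Q+\max\{0,\;r-J\}.$$
This functional is continuous and convex, and $G\ge Q$. By Proposition 1, the set $K$ of its global minima in $X$ is nonempty. Let $y\in K$.

- If $J(y)<r$, then $G=F+r$ near $y$. So $y$ is a local minimum of $F$, whence $y\in M$ and $J(y)\ge\alpha_0>r$, a contradiction.
- If $J(y)>r$, then $G=Q$ near $y$. So $y$ is a local minimum of $Q$, whence $y=x_0$ and $J(y)<r$, a contradiction.

Thus $K\subseteq J^{-1}(r)$. Since $G=Q$ on $J^{-1}(r)$, the set $K$ consists precisely of the points of $J^{-1}(r)$ nearest to $x_0$. By Proposition 1, it is a singleton.

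To prove (ii), let $0<r<\beta_0$, and now let $K$ be the set of global minima of $F$ on the closed ball with centre $x_0$ and radius $r$. It is nonempty by Proposition 1. A point of $K$ interior to the ball would be a local minimum of $F$, hence a point of $M$, which is impossible since $r<\beta_0$. Thus $K\subseteq S(x_0,r)$. Since $F=\frac L2r^2-J$ on this sphere, $K$ consists precisely of the global maxima of $J$ on it. By Proposition 1, it is a singleton. $\triangle$

**REMARK 1.** - The hypotheses on $J'$ served only to show that $F$ is convex and that $x_0\notin M$. So the conclusions hold for every continuous $J$ and every $L>0$ with these two properties. In this form, they also hold in any reflexive Banach space with a strictly convex norm, strict convexity replacing the parallelogram law.

**REMARK 2.** - In general, neither $\alpha_0$ nor $\beta_0$ can be replaced by a larger number. Let $X=\mathbf R^2$, $x_0=0$ and $J(s,t)=\frac12s^2+t$. Then $L=1$, $M=\mathbf R\times\{1\}$ and $\alpha_0=\beta_0=1$. For every $r>1$, the set $J^{-1}(r)$ has the two nearest points $(\pm\sqrt{2r-2},1)$, and $J$ has the two maxima $(\pm\sqrt{r^2-1},1)$ on $S(0,r)$.

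## 3. An application

Let $\Omega\subset\mathbf R^n$ be a nonempty bounded open set. Take $X=W^{1,2}_0(\Omega)$ with $\|u\|=\|\nabla u\|_{L^2}$, and let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, so that $\lambda_1\|u\|_{L^2}^2\le\|u\|^2$.

Let $f:\mathbf R\to\mathbf R$ be continuous, with $|f(\xi)|\le c(1+|\xi|^p)$ for some $c>0$ and some $p\ge1$ satisfying $(n-2)p\le n+2$. It is classical that
$$J(u)=\int_\Omega\int_0^{u(x)}f(\xi)\,d\xi\,dx$$
is then of class $C^1$ on $X$, with $\langle J'(u),v\rangle=\int_\Omega f(u)v\,dx$.

In [4], $f$ is Lipschitzian. By Remark 1, a one-sided condition suffices for the uniqueness of spherical maxima. The dependence on the radius, which [4] also treats, is not addressed here.

**THEOREM 2.** - *With $f$ as above, suppose that $f(0)\ne0$ and that $\xi\mapsto\mu\xi-f(\xi)$ is nondecreasing for some $\mu>0$. Define $\beta_0$ as in Theorem 1, with $x_0=0$ and $L=\mu/\lambda_1$. Then $\beta_0>0$ and, for $0<r<\beta_0$, the functional $J$ has exactly one global maximum $u_r$ on $S(0,r)$. Moreover, for some $\lambda\in\,]0,\lambda_1/\mu[$, the function $u_r$ is a weak solution of*
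$$-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

PROOF. We have
$$F(u)=\frac\mu2\left(\frac{\|u\|^2}{\lambda_1}-\|u\|_{L^2}^2\right)+\int_\Omega\int_0^{u(x)}(\mu\xi-f(\xi))\,d\xi\,dx .$$
The first term is a nonnegative quadratic form, and the second is convex because $\mu\xi-f(\xi)$ is nondecreasing. So $F$ is convex. Since $f(0)\neq0$, we have $J'(0)\ne0$, and hence $0\notin M$. Remark 1 now gives $\beta_0>0$ and the existence and uniqueness of $u_r$.

By the proof of (ii), $u_r$ minimizes $F$ on the closed ball of radius $r$. It therefore also minimizes $\langle F'(u_r),\cdot\rangle$ on that ball. As $F$ is convex and $u_r\notin M$, we have $F'(u_r)\ne0$, and so $F'(u_r)=-\sigma u_r$ for some $\sigma>0$. This means that $u_r=\lambda J'(u_r)$ with $\lambda=1/(L+\sigma)<\lambda_1/\mu$, which is the weak form of the problem. $\triangle$
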